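# A Lazy Perturbed Extragradient Algorithm with Optimal Oracle Complexity for Nonconvex Functional Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu (2022) showed that, under a regularity condition, $O(\epsilon^{-3})$ Lagrangian gradients suffice to find an $\epsilon$-KKT point of a smooth nonconvex problem with $m$ nonconvex inequality constraints. Later methods need $O(\epsilon^{-5/2})$ such gradients, or $O(\epsilon^{-2})$ full Jacobians at $m$ gradients each. We prove that, under Lu's assumptions, the deterministic complexity is
$$\Theta\big(\epsilon^{-2}+\min\{\sqrt m\,\epsilon^{-7/4},\ \epsilon^{-5/2}\}\big)$$
for every $m$, with no logarithmic gap. In particular, up to $\epsilon^{-1/2}$ nonconvex constraints can be handled at the oracle cost of unconstrained minimization, with a constant independent of $m$. The upper bound is attained by a lazy perturbed extragradient (LPEG) algorithm, which makes three oracle calls per iteration and refreshes one row of a stored Jacobian at a time. The lower bound holds for all deterministic algorithms.

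## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X}\ f(x)\quad\text{subject to}\quad g(x)\le0.\tag{1}$$
Here $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $f:\mathbb R^d\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R^m$ are smooth but need not be convex. We write $J$ for the Jacobian of $g$, $g_+$ for the positive part of $g$, and $\mathcal L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$ for the Lagrangian.

An **oracle call** at $(x,\lambda)$ returns
$$f(x),\qquad\nabla f(x),\qquad g(x),\qquad J(x)^{T}\lambda.\tag{2}$$
This is the information used by the gradient descent and perturbed ascent (GDPA) algorithm of Lu (2022). We ask how many calls are needed, as a function of both the accuracy and the number of constraints.

### 1.1 Motivating Examples

**Classification with many loss budgets.** In Neyman–Pearson and fairness-constrained learning, $g_i$ limits the loss of a shared network on the $i$th class or group. One backward pass gives $J(x)^T\lambda$, whereas the whole Jacobian may take $m$ passes.

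**Constrained Markov decision processes.** With $m$ cost signals, $J(x)^T\lambda$ is the policy gradient of one combined cost. The Jacobian consists of $m$ separate policy gradients.

### 1.2 Related Work

**Penalty and augmented Lagrangian methods.** Under regularity conditions of the kind used here, the multi-loop methods of Li et al. (2021a) and Lin et al. (2022) need $\tilde O(\epsilon^{-3})$ calls. GDPA has the rate $O(\epsilon^{-3})$ with a single loop (Lu, 2022, Theorem 1 and Corollary 1).

**Prox-linear methods.** Linearizing the constraints inside an exact penalty leads to $O(\epsilon^{-2})$ evaluations of the full Jacobian (Cartis et al., 2011). Zuo et al. (2026) obtain this count in the presence of a convex set, using a local regularity condition and a nearly feasible start. Their accelerated subsolver performs $\tilde O(\epsilon^{-5/2})$ matrix–vector products in total.

**Single-loop min-max methods.** Zhang, Xu and So (2026) reach game stationarity in nonconvex–concave problems in $O(\epsilon^{-5/2})$ iterations. They also prove a matching lower bound for zero-respecting methods when the dimensions are unrestricted. Li et al. (2026) obtain the same rate for composite problems, which include exact penalty forms of (1).

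**Lazy derivatives.** Reusing a Hessian saves a factor of the square root of the dimension in second-order methods (Doikov et al., 2023; Chen et al., 2024). Liu et al. (2023) spread the refresh of a Hessian over consecutive iterations. We bring these ideas to the constraint Jacobian.

*Table 1: Calls to (2). A full Jacobian counts as $m$ calls.*

| Algorithm | Formulation | Complexity |
|---|---|---|
| Li et al. (2021a); Lin et al. (2022) | constrained | $\tilde O(\epsilon^{-3})$ |
| GDPA (Lu, 2022) | constrained | $O(\epsilon^{-3})$ |
| Zuo et al. (2026) | constrained | $O(m\epsilon^{-2})$ |
| Zhang, Xu and So (2026); Li et al. (2026) | min-max; composite | $O(\epsilon^{-5/2})$ |
| **LPEG** (Theorem 1) | constrained | $O(\epsilon^{-2}+\min\{\sqrt m\,\epsilon^{-7/4},\epsilon^{-5/2}\})$ |
| **Lower bound** (Theorem 2) | constrained | $\Omega(\epsilon^{-2}+\min\{\sqrt m\,\epsilon^{-7/4},\epsilon^{-5/2}\})$ |

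### 1.3 Main Contributions of This Work

- **Faster rate.** The best bound offered by the works above is $\min\{m\epsilon^{-2},\epsilon^{-5/2}\}$. We improve it by an unbounded factor whenever $1\ll m\ll\epsilon^{-3/2}$. At $m=\epsilon^{-1/2}$, the count drops from $\epsilon^{-5/2}$ to $\epsilon^{-2}$.
- **Same assumptions.** We add nothing to the hypotheses of GDPA. The starting point may be infeasible, and the constraint gradients may be linearly dependent.
- **Optimality.** We prove a matching lower bound for every $m$.

## 2 Lazy Perturbed Extragradient Algorithm

With the constants of Section 3.1, set
$$R=\frac{2M}{\sigma},\qquad \ell=L_f+2RL_J,\qquad\gamma=\frac{\epsilon}{4R(1+R)}.$$
Let $\Lambda=\{\lambda\ge0:\|\lambda\|\le R\}$ and $\mathcal W=\mathcal X\times\Lambda$. We give pairs $w=(x,\lambda)$ the inner product $\langle w,w'\rangle_*=\ell\langle x,x'\rangle+\gamma\langle\lambda,\lambda'\rangle$. Since $\mathcal W$ is a product, its projection $\mathcal P_{\mathcal W}$ and normal cone $\mathcal N_{\mathcal W}$ are the Euclidean ones.

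For a center $z\in\mathcal X$, define
$$\mathcal L_z(x,\lambda)=\mathcal L(x,\lambda)+\ell\|x-z\|^2-\frac\gamma2\|\lambda\|^2,$$
$$F_z(x,\lambda)=\Big(\frac1\ell\nabla_x\mathcal L(x,\lambda)+2(x-z),\ \ \lambda-\frac1\gamma g(x)\Big).$$
The dual perturbation is that of GDPA, and the moving center comes from Zhang and Luo (2020).

LPEG starts from $w_0=(x_0,0)$ and $z_0=x_0\in\mathcal X$. Iteration $r=0,1,\dots$ has four steps.

**Step 1 (row refresh).** Overwrite row $1+(r\bmod m)$ of a stored $m\times d$ matrix $\hat B$ by the same row of $J(z_r)$. For $r\ge m$, let
$$\hat\theta_r=L_J\sum_{j=r-m+1}^{r-1}\|z_{j+1}-z_j\|.$$
Take $(B_r,\theta_r)=(\hat B,\hat\theta_r)$ if $r\ge m$ and $\hat\theta_r\le U$. Otherwise take $(B_r,\theta_r)=(0,U)$. Put
$$\alpha_r=\Big(30+\frac{4\theta_r}{\sqrt{\ell\gamma}}\Big)^{-1},\qquad S_r(x,\lambda)=\Big(\frac1\ell B_r^T\lambda,\ -\frac1\gamma B_rx\Big).$$

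**Step 2 (prediction).** Form the affine map
$$\mathcal A_r(u)=u-w_r+\alpha_r\big(F_{z_r}(w_r)+S_r(u-w_r)\big),$$
and let $L_r=1+2\alpha_rU/\sqrt{\ell\gamma}$. From $u^0=w_r$ and $\xi^0=0$, perform $\lceil8L_r\rceil$ updates
$$\begin{aligned}y^j&=\frac{w_r+ju^j}{j+1},&\hat u^j&=y^j-\frac{j\,\xi^j}{(j+1)L_r},\\ u^{j+1}&=\mathcal P_{\mathcal W}\big(y^j-\mathcal A_r(\hat u^j)/L_r\big),\qquad&\xi^{j+1}&=\mathcal A_r(u^{j+1})-\mathcal A_r(\hat u^j)+L_r(y^j-u^{j+1}).\end{aligned}\tag{3}$$
Call the final pair $(u_r,\xi_r)$, and write $u_r=(\tilde x_r,\tilde\lambda_r)$. Recursion (3) is the composite fast extragradient method (Lee and Kim, 2021; Cai et al., 2024). It makes no oracle calls.

**Step 3 (correction).** Let $c_r=g(\tilde x_r)-g(x_r)-B_r(\tilde x_r-x_r)$. Let $\bar c_r$ be its projection onto the centered ball of radius $\theta_r\|\tilde x_r-x_r\|$. Set
$$e_r=F_{z_r}(u_r)-F_{z_r}(w_r)-S_r(u_r-w_r)+\big(0,(c_r-\bar c_r)/\gamma\big),$$
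$$w_{r+1}=\mathcal P_{\mathcal W}(u_r-\xi_r-\alpha_re_r).$$

**Step 4 (center).** Set $z_{r+1}=z_r+\frac{\alpha_r}4(\tilde x_r-z_r)$.

**Output.** Group the iterations into consecutive *windows*, closing each as soon as its step sizes sum to at least $1$. When a window $I$ with first center $z$ closes, compute
$$\bar\lambda=\frac{\sum_{r\in I}\alpha_r\tilde\lambda_r}{\sum_{r\in I}\alpha_r},\qquad\bar x=\mathcal P_{\mathcal X}\Big(z-\frac1\ell\nabla_x\mathcal L(z,\bar\lambda)\Big),$$
$$\bar v=\nabla_x\mathcal L(\bar x,\bar\lambda)-\nabla_x\mathcal L(z,\bar\lambda)+\ell(z-\bar x).$$
By the projection property, $\bar v\in\nabla_x\mathcal L(\bar x,\bar\lambda)+\mathcal N_{\mathcal X}(\bar x)$. Return $(\bar x,\bar\lambda)$ if $\|\bar v\|$, $\|g_+(\bar x)\|$ and $\sum_i|\bar\lambda_ig_i(\bar x)|$ are all at most $\epsilon$.

*Remark 1.* Each iteration makes three oracle calls, and each window makes two more.

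## 3 Theoretical Guarantees

### 3.1 Assumptions

Matrix norms are spectral, and the Lipschitz constants and upper bounds below are positive.

**Assumption 1 (smoothness).** On $\mathcal X$, $\nabla f$ is $L_f$-Lipschitz and $J$ is $L_J$-Lipschitz.

**Assumption 2 (boundedness).** On $\mathcal X$, we have $f\ge f^\star$, $\|\nabla f\|\le M$, $\|J\|\le U$ and $\|g_+\|^2\le G$.

**Assumption 3 (regularity).** For some $\sigma>0$ and all $x\in\mathcal X$,
$$\sigma\|g_+(x)\|\le\operatorname{dist}\big(J(x)^Tg_+(x),-\mathcal N_{\mathcal X}(x)\big).$$

These are Assumptions 1–4 and 6 of Lu (2022).

### 3.2 Convergence Rate and Optimality

**Definition 1.** A point $x\in\mathcal X$ is an *$\epsilon$-KKT point* if some $\lambda\ge0$ satisfies
$$\operatorname{dist}\big(\nabla_x\mathcal L(x,\lambda),-\mathcal N_{\mathcal X}(x)\big)\le\epsilon,\qquad\|g_+(x)\|\le\epsilon,\qquad\sum_{i=1}^m|\lambda_ig_i(x)|\le\epsilon.$$

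This is Definition 2 of Lu (2022). Write
$$N(m,\epsilon)=\epsilon^{-2}+\min\{\sqrt m\,\epsilon^{-7/4},\epsilon^{-5/2}\},\qquad\Delta=f(x_0)-f^\star+R\|g_+(x_0)\|+1.$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<\epsilon\le\min\{1,M\}$. Then LPEG returns an $\epsilon$-KKT point after $O(N(m,\epsilon))$ iterations and oracle calls. It uses $O(\epsilon^{-5/2})$ projections and products with the stored matrix in total. The hidden constants depend only on $L_f,L_J,M,U,\sigma$ and $\Delta$.*

**Theorem 2.** *There are absolute constants $C,c_0>0$ with the following property. For each $m\ge1$ and $0<\epsilon\le1/20$, there is a closed convex set $\mathcal X\ni0$ on which every deterministic algorithm needs at least $c_0N(m,\epsilon)$ oracle calls to output an $\epsilon$-KKT point of some instance of (1). The instance satisfies Assumptions 1–3 with $\sigma=1/\sqrt2$ and*
$$L_f,\ L_J,\ M,\ U,\ G,\ f(0)-f^\star\ \le\ C.$$
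*The algorithm may know $\mathcal X$ and use unlimited computation between calls.*

**Corollary 1.** *On the class in Theorem 2, the deterministic oracle complexity is*
$$\begin{cases}\Theta(\epsilon^{-2}),&m\le\epsilon^{-1/2},\\ \Theta(\sqrt m\,\epsilon^{-7/4}),&\epsilon^{-1/2}\le m\le\epsilon^{-3/2},\\ \Theta(\epsilon^{-5/2}),&m\ge\epsilon^{-3/2}.\end{cases}$$

All proofs are in the appendix.

### 3.3 Convergence Analysis

The lemmas of this section assume the hypotheses of Theorem 1.

**Stale Jacobian.** The rows of $B_r$ come from different points, but the spectral error is still bounded by the recent path length of the center.

**Lemma 1.** *For every $r$:*

*(a) $\|J(z_r)-B_r\|\le\theta_r\le U$.*

*(b) $\xi_r\in\mathcal A_r(u_r)+\mathcal N_{\mathcal W}(u_r)$ and $\|\xi_r\|_*\le\frac14\|u_r-w_r\|_*$.*

**Potential function.** On $\mathcal W$, the function $\mathcal L_z$ is $\ell$-strongly convex in $x$ and $\gamma$-strongly concave in $\lambda$. Let $w^*(z)=(x^*(z),\lambda^*(z))$ be its saddle point and $\Psi(z)$ its saddle value. Define
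$$a_r=\|u_r-w^*(z_r)\|_*,\qquad b_r=\sqrt\ell\,\|\tilde x_r-z_r\|,\qquad d_r=\|u_r-w_r\|_*,$$
$$D_r=\|w_r-w^*(z_r)\|_*,\qquad E_r=d_r^2+\alpha_r(a_r^2+b_r^2).$$
As in Zhang, Xu and So (2026), our potential adds a tracking error to the saddle value.

**Lemma 2.** *We have $D_{r+1}^2\le D_r^2+E_r$ for every $r$, and $\sum_rE_r\le16\Delta$.*

**KKT residuals.** Two consecutive windows in which $E_r$ is small give an accurate output.

**Lemma 3.** *Suppose that the $E_r$ of a window and its predecessor sum to at most $\ell\delta^2$, where $0<6\ell\delta<M$. Then the output of that window satisfies*
$$\|\bar v\|\le38\ell\delta,\qquad\|g_+(\bar x)\|\le\gamma R+16U\delta,\qquad\sum_i|\bar\lambda_ig_i(\bar x)|\le2\gamma R^2+4\ell\delta^2+16RU\delta.$$

Lemmas 2 and 3 show that LPEG stops with $\sum_r\alpha_r=O(\epsilon^{-2})$, and that the center travels a distance $O(\epsilon^{-1})$. Staleness therefore adds $O(m\epsilon^{-3/2})$ to $\sum_r\alpha_r^{-1}$. The term $\sqrt m\,\epsilon^{-7/4}$ is the geometric mean of $\epsilon^{-2}$ and $m\epsilon^{-3/2}$.

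**Hard instance.** The instance for Theorem 2 consists of epochs, each of which hides a new ill-conditioned matrix in the same $m$ constraints. The main obstacle is that Definition 1 allows any multiplier and a violation of size $\epsilon$, which can create unintended KKT points.

We avoid them by building the objective from a function $\Phi$ that is quadratic in one block $v$, and building the constraints from $\nabla_v\Phi$. A multiplier then only translates $v$. The problem of excluding KKT points reduces to that of excluding near-stationary points of $\Phi$.

## 4 Discussion

### 4.1 Regularity Condition

The upper bound uses Assumption 3 once, in Lemma 3, to show that $\|\lambda^*(z)\|<R$. It never uses the constant $G$.

### 4.2 Comparison with Existing Works

**GDPA.** LPEG needs asymptotically fewer oracle calls and fewer projections than GDPA. In return it stores an $m\times d$ matrix and runs the inner recursion (3). That recursion has a prescribed length and no stopping test, but it means that LPEG is not single-loop in the strict sense.

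If one always takes $(B_r,\theta_r)=(0,U)$, then $u_r=\mathcal P_{\mathcal W}(w_r-\alpha_rF_{z_r}(w_r))$ and $\xi_r=0$ satisfy Lemma 1(b). This variant is strictly single-loop, and our proof gives it the known rate $O(\epsilon^{-5/2})$.

**Prox-linear methods.** For $m\le\epsilon^{-1/2}$, LPEG matches the iteration count of Zuo et al. (2026) with three vector–Jacobian products per iteration in place of a full Jacobian. The gain is in derivative evaluations. We do not claim that the remaining arithmetic is optimal.

## 5 Concluding Remark

Under the assumptions of GDPA, we have determined the deterministic oracle complexity of (1) jointly in $m$ and $\epsilon$. Our lower bound does not cover randomized algorithms, and we leave their complexity open.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
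- Y. Cai, A. Oikonomou, W. Zheng (2024). Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. *ICML*.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- C. Cartis, N. Gould, Ph. Toint (2011). On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.*
- L. Chen, C. Liu, J. Zhang (2024). Second-order min-max optimization with lazy Hessians. arXiv:2410.09568.
- N. Doikov, E. M. Chayti, M. Jaggi (2023). Second-order optimization with lazy Hessians. *ICML*.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari (2022). Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.
- S. Lee, D. Kim (2021). Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *NeurIPS*.
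- Z. Li, P.-Y. Chen, S. Liu, S. Lu, Y. Xu (2021a). Rate-improved inexact augmented Lagrangian method for constrained nonconvex optimization. *AISTATS*.
- H. Li, Y. Tian, J. Zhang, A. Jadbabaie (2021b). Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*.
- L. Li, K. Deng, J. Hu, C. Cui (2026). Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934.
- Q. Lin, R. Ma, Y. Xu (2022). Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. *Comput. Optim. Appl.*
- C. Liu, L. Chen, L. Luo, J. C. S. Lui (2023). Communication efficient distributed Newton method with fast convergence rates. *KDD*.
- S. Lu (2022). A single-loop gradient descent and perturbed ascent algorithm for nonconvex functional constrained optimization. *ICML*; arXiv:2207.05650.
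- M. Solodov, B. Svaiter (1999). A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*
- J. Zhang, Z.-Q. Luo (2020). A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optim.*
- M. Zhang, Z. Xu, A. M.-C. So (2026). A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973.
- S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He (2021). The complexity of nonconvex-strongly-concave minimax optimization. *UAI*.
- S. Zuo, Q. Lin, W. Liu, Y. Xu (2026). First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization. arXiv:2611.19887.

## Appendix A. Preliminaries

### A.1 Inequalities

For a closed convex set $\mathcal C$ and $x,x'\in\mathcal C$,
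$$\langle y,x-x'\rangle\le\operatorname{dist}(y,-\mathcal N_{\mathcal C}(x))\,\|x-x'\|.\tag{4}$$

For $\lambda\in\Lambda$, the map $\nabla_x\mathcal L(\cdot,\lambda)$ is $\ell$-Lipschitz on $\mathcal X$. For $u=(x,\lambda)$ and $p=(x',\lambda')$ in $\mathcal W$, strong convexity and concavity give
$$\langle F_z(u),u-p\rangle_*\ge\mathcal L_z(x,\lambda')-\mathcal L_z(x',\lambda)+\tfrac12\|u-p\|_*^2.\tag{5}$$
Exchanging $u$ and $p$ and adding shows that $F_z$ is $1$-strongly monotone on $\mathcal W$. The difference $F_z-F_{z'}$ is a constant vector of norm $2\sqrt\ell\|z-z'\|$. The variational inequalities for the saddle points then yield
$$\langle F_z(u),u-w^*(z)\rangle_*\ge\|u-w^*(z)\|_*^2,\qquad\|w^*(z)-w^*(z')\|_*\le2\sqrt\ell\,\|z-z'\|.\tag{6}$$

### A.2 Proof of Lemma 1

(a) The case $(B_r,\theta_r)=(0,U)$ is immediate. Otherwise, let $\Pi_j$ be the coordinate projector onto the rows last refreshed at or before iteration $j$. Telescoping each row gives
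$$J(z_r)-B_r=\sum_{j=r-m+1}^{r-1}\Pi_j\big(J(z_{j+1})-J(z_j)\big).$$
This matrix has norm at most $\hat\theta_r$.

(b) By (a), $\|B_r\|\le2U$. The map $S_r$ is skew for $\langle\cdot,\cdot\rangle_*$ and has norm at most $2U/\sqrt{\ell\gamma}$. Hence $\mathcal A_r$ is monotone and $L$-Lipschitz, where $L=L_r$.

Write $w=w_r$ and $p=L(y^j-u^{j+1})$. The projection in (3) gives $p-\mathcal A_r(\hat u^j)\in\mathcal N_{\mathcal W}(u^{j+1})$, so $\xi^{j+1}\in(\mathcal A_r+\mathcal N_{\mathcal W})(u^{j+1})$.

Lipschitz continuity gives $\|\xi^{j+1}-p\|_*\le\|p-\frac j{j+1}\xi^j\|_*$. Squaring,
$$\tfrac{(j+1)^2}2\|\xi^{j+1}\|_*^2-\tfrac{j^2}2\|\xi^j\|_*^2\le\big\langle(j+1)^2\xi^{j+1}-j(j+1)\xi^j,\ p\big\rangle_*.$$
By the definition of $y^j$,
$$j(u^{j+1}-u^j)=w-u^{j+1}-\tfrac{j+1}Lp,\qquad(j+1)(u^{j+1}-u^j)=w-u^j-\tfrac{j+1}Lp.$$
Insert these into the monotonicity inequality $j(j+1)\langle\xi^{j+1}-\xi^j,u^{j+1}-u^j\rangle_*\ge0$, which is trivial for $j=0$. We get
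$$(j+1)L\langle\xi^{j+1},u^{j+1}-w\rangle_*-jL\langle\xi^j,u^j-w\rangle_*\le-\big\langle(j+1)^2\xi^{j+1}-j(j+1)\xi^j,\ p\big\rangle_*.$$
Adding the two bounds shows that $\frac{j^2}2\|\xi^j\|_*^2+jL\langle\xi^j,u^j-w\rangle_*$ is nonincreasing in $j$. It starts at $0$, so $\|\xi^j\|_*\le\frac{2L}j\|u^j-w\|_*$. Take $j=\lceil8L\rceil$. ∎

## Appendix B. Descent of the Potential Function

We drop the index $r$ and mark the next iterate by $+$. Note that $\alpha\le1/30$.

### B.1 Descent Lemma

**Lemma 4.** *We have $\|\xi+\alpha e\|_*\le d/2+\alpha b$. Moreover, for every $p\in\mathcal W$,*
$$\|w^+-p\|_*^2\le\|w-p\|_*^2-2\alpha\langle F_z(u),u-p\rangle_*-\tfrac25d^2+\tfrac13\alpha b^2.\tag{7}$$

*Proof.* Write $u-w=(s,y)$. Then $e$ is the sum of the three vectors
$$\Big(\tfrac1\ell\big[\nabla_x\mathcal L(\tilde x,\lambda)-\nabla_x\mathcal L(x,\lambda)\big]+2s,\ y\Big),\quad\Big(\tfrac1\ell(J(z)-B)^Ty,\ -\tfrac1\gamma\bar c\Big),\quad\Big(\tfrac1\ell(J(\tilde x)-J(z))^Ty,\ 0\Big).$$
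Their norms are at most $3d$, $\theta d/\sqrt{\ell\gamma}$ and $b$. The last bound uses $L_J\|y\|\le2RL_J\le\ell$. Since $\alpha(3+\theta/\sqrt{\ell\gamma})\le1/4$ and $\|\xi\|_*\le d/4$, the first claim follows.

Next, $c=\int_0^1(J(\tilde x-ts)-B)s\,dt$, so
$$\|c\|\le\big(\theta+L_J\|\tilde x-z\|+\tfrac12L_J\|s\|\big)\|s\|.$$
The part removed by clipping therefore satisfies $2R\|c-\bar c\|\le d(b+d/2)$.

Let $v=w-u+\xi+\alpha e$. By Lemma 1(b),
$$v\in\alpha F_z(u)+\mathcal N_{\mathcal W}(u)+\alpha\big(0,(c-\bar c)/\gamma\big).$$
As $\Lambda$ has diameter at most $2R$,
$$\langle v,u-p\rangle_*\ge\alpha\langle F_z(u),u-p\rangle_*-\alpha d(b+d/2).$$

We now use the relative-error extragradient argument of Solodov and Svaiter (1999), which also underlies the sliding method of Kovalev et al. (2022). Since $w^+=\mathcal P_{\mathcal W}(w-v)$,
$$\begin{aligned}\|w^+-p\|_*^2&\le\|w-p\|_*^2-2\langle v,u-p\rangle_*+\|\xi+\alpha e\|_*^2-d^2\\&\le\|w-p\|_*^2-2\alpha\langle F_z(u),u-p\rangle_*-(\tfrac34-\alpha)d^2+3\alpha bd+\alpha^2b^2.\end{aligned}$$
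Finally, apply $3\alpha bd\le d^2/4+9\alpha^2b^2$ and $\alpha\le1/30$. ∎

### B.2 Proof of Lemma 2

Let $w^*=w^*(z)$. By (6) and (7),
$$\|w^+-w^*\|_*^2\le D^2-2\alpha a^2-\tfrac25d^2+\tfrac13\alpha b^2.$$
Lemma 4 also gives $\|w^+-w^*\|_*\le a+d/2+\alpha b$, and (6) gives $\|w^*(z^+)-w^*\|_*\le\alpha b/2$. Moving the center thus adds at most
$$\alpha ab+\tfrac12\alpha bd+\tfrac54\alpha^2b^2$$
to the squared distance. Using $ab\le\frac34a^2+\frac13b^2$ and $\frac12\alpha bd\le\frac18d^2+\frac12\alpha^2b^2$, we obtain
$$(D^+)^2\le D^2-\tfrac54\alpha a^2-\tfrac14d^2+\tfrac{29}{40}\alpha b^2.\tag{8}$$
This proves the first claim.

Next, $\Psi(z^+)\le\max_{\lambda\in\Lambda}\mathcal L_{z^+}(x^*,\lambda)=\Psi(z)+\ell\|x^*-z^+\|^2-\ell\|x^*-z\|^2$. With $t=\alpha/4$,
$$\|x^*-z^+\|^2=(1-t)\|x^*-z\|^2+t\|x^*-\tilde x\|^2-t(1-t)\|\tilde x-z\|^2.$$
Hence $4(\Psi(z^+)-\Psi(z))\le\alpha a^2-\frac{119}{120}\alpha b^2$. Adding (8), the potential $P_r=4(\Psi(z_r)-f^\star)+D_r^2$ satisfies
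$$P_{r+1}\le P_r-\tfrac14E_r.$$
It is nonnegative because $0\in\Lambda$.

The function $\varphi=\max_{\lambda\in\Lambda}\mathcal L_{z_0}(\cdot,\lambda)$ is $\ell$-strongly convex with minimum $\Psi(z_0)$. Therefore $D_0^2\le2(\varphi(x_0)-\Psi(z_0))+\gamma R^2$. Since $\varphi(x_0)\le f(x_0)+R\|g_+(x_0)\|$ and $\gamma R^2\le1$, we get $P_0\le4\Delta$. Summing the descent inequality completes the proof. ∎

## Appendix C. Optimality Gap: Proof of Lemma 3

Put $\eta=\sqrt\ell\,\delta$. Let $I$ be the window and $k$ its first index, and write $z=z_k$ and $(x^*,\lambda^*)=w^*(z)$. The step sizes of any window sum to a number in $[1,2]$.

**Distances.** Over the preceding window,
$$\sum\alpha_rD_r^2\le2\sum\alpha_r(a_r^2+d_r^2)\le2\eta^2.$$
So some index there has $D_r^2\le2\eta^2$, and Lemma 2 gives $D_k^2\le3\eta^2$.

For $r\in I$, the Cauchy–Schwarz inequality gives $\sqrt\ell\|z_r-z\|\le\frac14\sum_{j\in I}\alpha_jb_j\le\eta/2$. Thus $\|F_{z_r}-F_z\|_*\le\eta$ and $\|w^*(z_r)-w^*(z)\|_*\le\eta$. Some $r\in I$ has $a_r^2+b_r^2\le\eta^2$. Passing through $x^*(z_r)$, $\tilde x_r$ and $z_r$ for that index,
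$$\|x^*-z\|\le(1+\sqrt2+\tfrac12)\delta\le3\delta.$$

**Averaging.** Fix $x'\in\mathcal X$ and let $p=(x',\lambda^*)$. We use (5), the bound $\mathcal L_z(\tilde x_r,\lambda^*)\ge\Psi(z)$, and $\frac12t^2-\eta t\ge-\frac12\eta^2$. For $r\in I$ they give
$$\langle F_{z_r}(u_r),u_r-p\rangle_*\ge\Psi(z)-\mathcal L_z(x',\tilde\lambda_r)-\tfrac12\eta^2.$$
Summing (7) over $I$ and using concavity in $\lambda$,
$$\Psi(z)-\tfrac23\eta^2\le\mathcal L_z(x',\bar\lambda)+\tfrac\ell2\|x'-x_k\|^2+\tfrac\gamma2\|\lambda^*-\lambda_k\|^2.\tag{9}$$
The right side is $2\ell$-strongly convex in $x'$, and at $x'=x^*$ it equals $\mathcal L_z(x^*,\bar\lambda)+D_k^2/2$. Let $x^\circ$ be its minimizer over $\mathcal X$. Then
$$\ell\|x^\circ-x^*\|^2+\big[\Psi(z)-\mathcal L_z(x^*,\bar\lambda)\big]\le\tfrac32\eta^2+\tfrac23\eta^2\le4\eta^2.\tag{10}$$
The bracket is nonnegative. Hence $\|x^\circ-x^*\|\le2\delta$, $\|x^\circ-z\|\le5\delta$ and $\|x^\circ-x_k\|\le4\delta$.

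**Stationarity.** Optimality of $x^\circ$ means
$$x^\circ=\mathcal P_{\mathcal X}\Big(x^\circ-\tfrac1\ell\nabla_x\mathcal L(x^\circ,\bar\lambda)-2(x^\circ-z)-(x^\circ-x_k)\Big).$$
By nonexpansiveness, $\|\bar x-x^\circ\|\le2\|x^\circ-z\|+\|x^\circ-x_k\|\le14\delta$. Thus $\|\bar x-x^*\|\le16\delta$ and $\|\bar v\|\le2\ell\|\bar x-z\|\le38\ell\delta$.

**Feasibility.** The vector $\lambda^*=\mathcal P_\Lambda(g(x^*)/\gamma)$ is a positive multiple of $g_+(x^*)$. Assumption 3 and the optimality of $x^*$ give
$$\sigma\|\lambda^*\|\le\operatorname{dist}\big(J(x^*)^T\lambda^*,-\mathcal N_{\mathcal X}(x^*)\big)\le M+2\ell\|x^*-z\|<2M.$$
So $\|\lambda^*\|<R$, which forces $g_+(x^*)=\gamma\lambda^*$. Since $g$ is $U$-Lipschitz, $\|g_+(\bar x)\|\le\gamma R+16U\delta$.

**Slackness.** Because $\Psi(z)\ge\mathcal L_z(x^*,0)$, inequality (10) gives $-\langle\bar\lambda,g(x^*)\rangle\le4\eta^2$. Therefore
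$$\sum_i|\bar\lambda_ig_i(x^*)|=2\langle\bar\lambda,g_+(x^*)\rangle-\langle\bar\lambda,g(x^*)\rangle\le2\gamma R^2+4\ell\delta^2.$$
Replacing $x^*$ by $\bar x$ adds at most $16RU\delta$. ∎

## Appendix D. Convergence Rate of LPEG: Proof of Theorem 1

Take $\delta=\epsilon/(38\ell+64(1+R)U+1)$. Then $6\ell\delta<M$, and the three bounds of Lemma 3 are at most $\epsilon$.

Split the windows into consecutive pairs. By Lemma 2, one of the first $\lceil16\Delta/(\ell\delta^2)\rceil$ pairs meets the hypothesis of Lemma 3. So LPEG returns an $\epsilon$-KKT point after some number $N$ of iterations with
$$\sum_{r<N}\alpha_r\le\mathcal T:=4\Big\lceil\frac{16\Delta}{\ell\delta^2}\Big\rceil=O(\epsilon^{-2}).$$
Since $\theta_r\le U$,
$$N\le\mathcal T\big(30+4U/\sqrt{\ell\gamma}\big)=O(\epsilon^{-5/2}).\tag{11}$$

By Lemma 2 and the Cauchy–Schwarz inequality,
$$\sum_{r<N}\|z_{r+1}-z_r\|=\frac1{4\sqrt\ell}\sum_{r<N}\alpha_rb_r\le\sqrt{\Delta\mathcal T/\ell}.$$
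For $r\ge m$ we have $\theta_r\le\hat\theta_r$, and each increment of $z$ enters at most $m$ of the $\hat\theta_r$. If $N>m$, it follows that
$$(N-m)^2\le\sum_{r=m}^{N-1}\alpha_r\sum_{r=m}^{N-1}\frac1{\alpha_r}\le\mathcal T\Big(30(N-m)+\frac{4mL_J}{\ell}\sqrt{\frac{\Delta\mathcal T}\gamma}\Big).$$
In all cases, therefore,
$$N\le m+30\mathcal T+2\sqrt{\frac{mL_J}\ell}\Big(\frac{\Delta\mathcal T^3}\gamma\Big)^{1/4}=O\big(m+\epsilon^{-2}+\sqrt m\,\epsilon^{-7/4}\big).\tag{12}$$
Use (12) when $m\le\epsilon^{-3/2}$ and (11) otherwise. This gives $N=O(N(m,\epsilon))$.

Finally, the total number of updates (3) is
$$\sum_{r<N}\lceil8L_r\rceil\le9N+16U\mathcal T/\sqrt{\ell\gamma}=O(\epsilon^{-5/2}).\qquad∎$$

## Appendix E. Lower Bound: Proof of Theorem 2

The notation of this appendix is independent of that of the algorithm. We use the zero-chain and resisting-oracle method of Carmon et al. (2020). Linear chains between nonconvex stages appear in Li et al. (2021b) and Zhang et al. (2021). Our weights $\omega_j$ are related to the smooth progress indicators of Arjevani et al. (2023).

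### E.1 Construction

Fix $c=10^{-3}$, $\tau=1/20$ and $\rho=\epsilon/\tau\le1$. Let $p=\lfloor m/2\rfloor$, and let $n,K,T$ be positive integers with
$$\rho K\le c,\qquad n^2\le c\rho K^2,\qquad\rho^2KT\le c,\qquad7nK\le p.\tag{13}$$
These imply $n\le c\sqrt K$, and hence $\sqrt K\ge1000$. The instance has $T$ epochs of $K$ stages, and each stage will take $n$ calls.

**Scalar functions.** Let $\Gamma(r)=3r^2-2r^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\Gamma'\le3/2$, $(\Gamma')^2\le12\Gamma$, and $\Gamma'$ is $6$-Lipschitz. Define
$$\chi(r)=\Gamma\big(\tfrac12+\tfrac{2r}3\big),\qquad\psi(r)=\int_0^r\Gamma(u-1)\,du,$$
$$\kappa(r)=-30000\int_0^r\Gamma(|u|)\big(1-\Gamma(u-2K)\big)\,du.$$
We have $0\le\chi'\le1=\chi'(0)$. Also $\chi'\ge5/9$ on $[-\frac12,\frac12]$, and $\chi'=0$ outside $(-1,1)$.

With the convention $b_0=1$, let
$$\phi(a_1,\dots,a_{K+1},b_1,\dots,b_K)=\sum_{k=1}^K\big[\chi(a_k)-a_k+\psi(b_k)\big]-\sum_{k=0}^K\Gamma(b_k)\chi(a_{k+1}).$$
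For $1\le k\le K$,
$$\partial_{a_k}\phi=-1+(1-\Gamma(b_{k-1}))\chi'(a_k),\qquad\partial_{b_k}\phi=\Gamma(b_k-1)-\Gamma'(b_k)\chi(a_{k+1}).\tag{14}$$
Also $\partial_{a_{K+1}}\phi=-\Gamma(b_K)\chi'(a_{K+1})\le0$. All partial derivatives are at most $3/2$ in absolute value, $\nabla\phi$ is $O(1)$-Lipschitz, and
$$|\phi|\le2K+\sum_{k\le K}(|a_k|+|b_k|).\tag{15}$$

**Hidden vectors.** The main variables are $t\in\mathbb R^{TKn+T+1}$ and $a,\zeta,v\in\mathbb R^p$. Take orthonormal vectors $\mathbf t_1,\dots,\mathbf t_{T+1}$, and call $t_j=\langle\mathbf t_j,t\rangle$ the *clocks*.

For each epoch $j\le T$, take an orthonormal family $\{\mathbf a_k,\mathbf e_{k,i}:k\le K,\ i\le2n\}$ in $\mathbb R^p$. Families of different epochs need not be orthogonal to each other. We omit the epoch index when it is clear.

Put $a_k=\langle\mathbf a_k,a\rangle$ and $\mathbf e_{k,2n+1}=0$. Define linear maps by
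$$A\mathbf e_{k,i}=\mathbf e_{k,i}-\mathbf e_{k,i+1},\qquad Va=n^{-1/2}\sum_{k,i}a_k\mathbf e_{k,i},$$
with $A=0$ on the orthogonal complement of the $\mathbf e_{k,i}$. Then
$$\langle\zeta,A\zeta\rangle\ge0,\qquad\|A\|\le2,\qquad\|V\|=\sqrt2,\qquad AVa=n^{-1/2}\sum_ka_k\mathbf e_{k,1}.$$

Let $q_i=n^{-1/2}(1+1/n)^{i-1}$ for $i\le n+1$, and $q_i=q_{n+1}(2n+1-i)/n$ for $n+1\le i\le2n+1$. Define
$$\mathbf q_k=\sum_iq_i\mathbf e_{k,i},\qquad\mathbf b_k=(I+nA^T)\mathbf q_k=\sum_{i=n+1}^{2n}(q_i+q_{n+1})\mathbf e_{k,i},\qquad b_k=\langle\mathbf b_k,\zeta\rangle.$$
Thus $b_k$ depends only on the second half of chain $k$. Each of the families $\{\mathbf q_k\}$ and $\{\mathbf b_k\}$ is orthogonal, with $\|\mathbf q_k\|\le5$ and $\|\mathbf b_k\|\le6$. Since $q_1=n^{-1/2}$,
$$b_k-a_k=\big\langle\mathbf q_k,\ \zeta+nA(\zeta-Va)\big\rangle.\tag{16}$$
Let $\phi_j(t,a,\zeta)$ be $\phi$ evaluated at the $a_k,b_k$ of epoch $j$, with $a_{K+1}=t_{j+1}/2$.

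**Switching.** For $j\le T$, set
$$\omega_j=\Gamma(t_j/K-1)-\sum_{l=j+1}^{T+1}\Gamma(t_l/K-1),\qquad\nu_j=\Gamma(4\omega_j-2),\qquad\pi_j=\Gamma(4\omega_j-3).$$
At any point, at most one $\omega_j$ exceeds $1/2$. For every other $j$, the weights $\nu_j,\pi_j$ and their gradients vanish.

**The instance.** Define
$$H=\zeta+n\sum_{j\le T}\nu_jA_j(\zeta-V_ja),$$
$$\Phi(t,a,\zeta,v)=-\chi(t_1/2)+\sum_{l\le T+1}\kappa(t_l)+\sum_{j\le T}\pi_j\phi_j+\frac{\langle v,H\rangle}n-\frac{\|v\|^2}{2n^2},$$
$$h=\rho^2K\,\nabla_v\Phi=\frac{\rho^2K}{n^2}(nH-v).$$
The decision variable is $x=(\rho t,\rho a,\rho\zeta,\rho v,s,s_0)$, with $s\in\mathbb R^p$ and $s_0\in\mathbb R$. Let
$$f(x)=\rho^2\Phi+s_0,\qquad g(x)=(h-s,\ s-h),$$
$$\mathcal X=\big\{x:\ \|a\|\le104\sqrt K,\ \ \|\zeta\|\le K,\ \ \|v\|\le K/4,\ \ \|s\|\le s_0\le1\big\}.$$
If $m$ is odd, append the constraint $g_m\equiv0$. The set $\mathcal X$ does not depend on the hidden vectors.

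### E.2 Verification of the Assumptions

**Lemma 5.** *The instance satisfies Assumptions 1–3 with absolute constants and $\sigma=1/\sqrt2$. Moreover, $f(0)-\inf_{\mathcal X}f=O(1)$.*

*Proof.* Where $\omega_j>0$, we have $\sum_{l\ge j}\Gamma(t_l/K-1)\le2$, and so $\|\nabla\omega_j\|^2\le24/K^2$. Also $\nabla\omega_j$ is $6/K^2$-Lipschitz. Hence $\nabla\nu_j$ and $\nabla\pi_j$ are everywhere $O(1/K)$ in norm and $O(1/K^2)$-Lipschitz.

At most one epoch contributes at a point, and at most two contribute to a difference between two points. On $\mathcal X$, the product rule therefore gives the following bounds.

- The map $H/n$ has norm $O(K)$. Its derivative has norm $O(1)$ and is $O(1/K)$-Lipschitz.
- We have $|\phi_j|=O(K^{3/2})$ and $\|\nabla\phi_j\|=O(\sqrt K)$. So the gradient of $\sum_j\pi_j\phi_j$ has norm $O(\sqrt K)$ and is $O(1)$-Lipschitz.

Since $\|v\|\le K$, it follows that $\nabla\Phi$ is $O(1)$-Lipschitz, $\|\nabla\Phi\|=O(\sqrt T+K)$, and $\Phi\ge-O(KT+K^2)$. Also $\Phi(0)\le0$.

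In the variable $x$, conditions (13) now give
$$L_f=O(1),\qquad M\le1+O(\rho\sqrt T+\rho K)=O(1),\qquad f(0)-\inf_{\mathcal X}f=O(1).$$
They also give $U=O(1+\rho K)=O(1)$ and $L_J=K\cdot O(1/K)=O(1)$. Finally, $\|\nabla_v\Phi\|\le7K$, so $\|h\|\le7c^2\le1$ and $\|g_+\|=\|h-s\|\le2$.

For regularity, note that the $(s,s_0)$-block of $J^Tg_+$ is $(s-h,0)$. Obtain $x'\in\mathcal X$ from $x$ by replacing $(s,s_0)$ with $(h,\max\{s_0,\|h\|\})$. Then
$$\langle J^Tg_+,x-x'\rangle=\|h-s\|^2,\qquad\|x-x'\|\le\sqrt2\,\|h-s\|.$$
Inequality (4) gives Assumption 3. ∎

### E.3 Location of the KKT Points

**Lemma 6.** *Every $\epsilon$-KKT point has $t_{T+1}>2K$.*

*Proof.* Let $y$ be the multiplier of $h-s$ minus the multiplier of $s-h$, and set $v'=v+Ky$. Since $\Phi$ is quadratic in $v$,
$$\mathcal L=\rho^2\Phi(t,a,\zeta,v')+\frac{\rho^2K^2\|y\|^2}{2n^2}+s_0-\langle y,s\rangle.$$
All derivatives of $\Phi$ below are taken at $(t,a,\zeta,v')$. By stationarity, each block of $\nabla\Phi$ lies within $\tau$ of the negative normal cone of the corresponding factor of $\mathcal X$ at $x$.

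Let $j$ be the epoch with $\omega_j>1/2$, or any epoch if there is none. We drop this index from $A,V,\nu,\pi$ and $\phi$. Put $Q=I+n\nu A$ and $Z=(I-Q^{-1})V$. Because $\langle\zeta,A\zeta\rangle\ge0$, we have $\|Q^{-1}\|\le1$ and $\|Z\|\le3$. Moreover,
$$\zeta=Za+Q^{-1}H,\qquad\nabla_\zeta\Phi=\pi\nabla_\zeta\phi+Q^Tv'/n,\qquad\|\nabla_\zeta\phi\|\le9\sqrt K.\tag{17}$$

*Step 1: $s=0$.* Let $\bar s=n^2s/(\rho^2K)$. Approximate feasibility and (13) give
$$\|nH-v-\bar s\|\le\frac{\tau n^2}{\rho K}\le\frac K{20}.\tag{18}$$
Hence the point $\zeta'=\zeta-Q^{-1}\bar s/n=Za+Q^{-1}(H-\bar s/n)$ has norm at most $312\sqrt K+0.3K<K$. Apply (4) to $\zeta$ and $\zeta'$, and use (17):
$$\langle v',\bar s\rangle\le n(\tau+9\sqrt K)\|\bar s\|\le10cK\|\bar s\|.$$

Now apply (4) to $(s,s_0)$ and $(0,0)$. It gives $s_0-\langle y,s\rangle\le\sqrt2\,\epsilon s_0$, so $\langle y,s\rangle\ge\|s\|/2$. Therefore
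$$\langle v',\bar s\rangle\ge(K/2-K/4)\|\bar s\|.$$
The two bounds force $\bar s=0$.

*Step 2: the bounds on $\zeta$ and $v$ are inactive.* We now have $\|\zeta\|=\|\zeta'\|<K$, so $\|\nabla_\zeta\Phi\|\le\tau$. By (17),
$$\|v'\|\le n(\tau+9\pi\sqrt K).\tag{19}$$
Stationarity in $v$ says that $\|nH-v'+\beta v\|\le n^2\tau$ for some $\beta\ge0$, where $\beta=0$ unless $\|v\|=K/4$. Together with (18) and (19), this gives
$$(1+\beta)\|v\|\le K/20+10cK+c^2K<K/4.$$
So $\beta=0$, and
$$\|H\|\le\|v'\|/n+n\tau\le10\sqrt K,\qquad\|\zeta\|\le3\|a\|+\|H\|\le322\sqrt K.\tag{20}$$

*Step 3: no clock is in transition.* By (15) and (20), $|\phi|\le2038K$ and $\|A(\zeta-Va)\|\le940\sqrt K$. For each clock $l$,
$$\partial_{t_l}\Phi\le\kappa'(t_l)+\phi\,\partial_{t_l}\pi+\langle v',A(\zeta-Va)\rangle\,\partial_{t_l}\nu.$$
Here we dropped the derivatives of $-\chi(t_1/2)$ and of $\phi$ through $a_{K+1}$, both of which are nonpositive.

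The numbers $|\partial_{t_l}\pi|$ and $|\partial_{t_l}\nu|$ are at most $9/K$, and they vanish unless $K<t_l<2K$. If $\partial_{t_l}\nu\ne0$, then $\pi=0$, and (19) gives $\|v'\|\le\sqrt K$. So the last two terms sum to at most $9(2038+940)<27000$.

On $(-\infty,-1]\cup[1,2K]$ we have $\kappa'=-30000$. Since $|\partial_{t_l}\Phi|\le\tau$, every clock lies in $(-1,1)\cup(2K,\infty)$. If $|t_1|<1$, then $\partial_{t_1}\Phi\le-\frac12\chi'(t_1/2)<-1/4$, which is impossible. Thus $t_1>2K$.

Suppose that the lemma fails. The last clock exceeding $2K$ then has index at most $T$, and its weight $\omega$ equals $1$. That index is therefore $j$, and we have $\nu=\pi=1$ and $|t_{j+1}|<1$.

*Step 4: all stages of epoch $j$ are complete.* By (16) and (20),
$$\sum_{k\le K}(b_k-a_k)^2\le25\|H\|^2\le(50\sqrt K)^2.$$
Let $\mu_k=\partial_{a_k}\phi+\partial_{b_k}\phi$. A displacement $(a',Za')$ of $(a,\zeta)$ preserves $H$, so by (16) it changes $a_k$ and $b_k$ equally. Hence $\nabla_a\Phi+Z^T\nabla_\zeta\Phi=\sum_k\mu_k\mathbf a_k$, and
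$$\Big\|\sum_k\mu_k\mathbf a_k+\beta'a\Big\|\le4\tau\tag{21}$$
for some $\beta'\ge0$, where $\beta'=0$ unless $\|a\|=104\sqrt K$.

Let $\mathcal I=\{k\le K:|a_k|<2+|a_k-b_k|\}$ and $a^\circ=a-\sum_{k\in\mathcal I}a_k\mathbf a_k$. Then $\|a-a^\circ\|\le52\sqrt K$, so $\|a^\circ\|\ge\|a\|/2$ whenever $\beta'>0$.

For $k\notin\mathcal I$, (14) leaves two possibilities. Either $a_k,b_k\ge2$ and $\mu_k=0$, or $a_k,b_k\le-2$ and $\mu_k=-1$. In both cases $\mu_ka_k\ge0$. Pairing the vector in (21) with $a^\circ$ gives $\beta'\|a^\circ\|\le4\tau$. Hence $\beta'\|a\|\le8\tau$, and $|\mu_k|\le12\tau<1$ for all $k$.

If $b_{k-1}\ge1$ and $b_k\le1$, then (14) gives $\mu_k\le-1$. Induction from $b_0=1$ therefore yields $b_K>1$. But then
$$\partial_{t_{j+1}}\Phi\le-\tfrac12\chi'(t_{j+1}/2)<-\tfrac14,$$
which contradicts stationarity. ∎

### E.4 The Resisting Oracle

**Lemma 7.** *For any deterministic algorithm, the hidden vectors can be chosen so that its first $TKn$ queries all have $t_{T+1}=0$.*

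*Proof.* Label the queries $(j,k,i)$ in lexicographic order, where $j\le T$, $k\le K$ and $i\le n$. Define $y$ from the queried multiplier as in Lemma 6. Choose the hidden vectors according to this schedule:

- Choose $\mathbf t_j$ just before epoch $j$ begins, and choose $\mathbf t_{T+1}$ after the last query.
- Within an epoch, choose $\mathbf a_k$ just before stage $k$ begins.
- Choose $\mathbf e_{k,i}$ after receiving query $(j,k,i)$ and before answering it.
- Choose $\mathbf e_{k,n+1},\dots,\mathbf e_{k,2n}$ after answering query $(j,k,n)$.

Each $\mathbf t_j$ is taken orthogonal to the earlier clock vectors and to the $t$-blocks of all queries so far. Each vector in $\mathbb R^p$ is taken orthogonal to the earlier vectors of its epoch, and to the blocks $a,\zeta,v,y$ of the queries received *during that epoch*. The latter requirement imposes fewer than $K+2nK+4nK\le p$ linear conditions, so it can be met.

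It remains to check that the answer to query $(j,k,i)$ does not depend on later choices.

At this query, $t_l=0$ for all $l>j$. So later epochs contribute nothing to values or derivatives, whatever their vectors are. In epoch $j$, we have $b_l=0$ for $l\ge k$ and $a_l=0$ for $l>k$. By (14), the partial derivatives of $\phi$ in these variables vanish. The derivatives along $\mathbf t_l$ for $l>j$ also vanish, because $\kappa'(0)=\Gamma'(-1)=\Gamma(b_K)=0$.

The remaining dependence on epoch $j$ is through $A\zeta$ and $AVa$, and through $A^T$ and $(AV)^T$ applied to $v$ and $y$. The vectors $\zeta,v,y$ have no component along $\mathbf e_{k,i'}$ for $i'\ge i$, and none along later stages. The map $A$ advances a chain by one position, and $AV$ sends $\mathbf a_l$ to a multiple of $\mathbf e_{l,1}$. So these expressions involve only vectors chosen no later than $\mathbf e_{k,i}$.

Every answer given therefore agrees with the completed instance. ∎

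### E.5 Choice of Parameters

Set
$$K=\big\lfloor\min\{c/\rho,\ \sqrt m\,\rho^{-1/4}\}\big\rfloor,\qquad n=\lfloor K\sqrt{c\rho}\rfloor.$$

*Case $n\ge1$.* Take $T=\lfloor c/(\rho^2K)\rfloor\ge1$. We have $1\le nK\le\sqrt c\,m$, so $m\ge2$ and $7nK\le m/3\le p$. Thus (13) holds.

Treat the output of the algorithm as one more query. By Lemmas 5–7, an algorithm making fewer than $TKn$ calls fails on some admissible instance. Each floor loses at most a factor of two, so
$$TKn\ge\frac{c^{3/2}}8\min\{c\rho^{-5/2},\ \sqrt m\,\rho^{-7/4}\}.$$
Also $TKn\ge c/(2\rho^2)$. Hence $TKn=\Omega(N(m,\epsilon))$.

*Case $n=0$.* Here $K+1=O(\rho^{-1/2})$, so $N(m,\epsilon)=O(\epsilon^{-2})$. The unconstrained argument of Carmon et al. (2020) suffices, and we give it with our functions.

Let $T=\lfloor\rho^{-2}\rfloor$, $\mathcal X=\mathbb R^{2T}$ and $g\equiv0$. With orthonormal vectors $\mathbf t_j$, $t_j=\langle\mathbf t_j,x\rangle/\rho$ and $t_0=1$, put
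$$f(x)=\rho^2\sum_{j=1}^T\big[\psi(1-t_j)-\Gamma(t_{j-1})\chi(t_j/2)\big].$$
Assumptions 1–3 hold with absolute constants, and $f(0)-\inf f\le1$. If $j$ is the first index with $t_j<1$, the derivative of $f$ along $\mathbf t_j$ is below $-\rho/4<-\epsilon$. So every $\epsilon$-KKT point has $t_T\ge1$.

Choose $\mathbf t_i$ on receiving query $i$, orthogonal to the earlier vectors and to all queries so far. The answer to query $i$ then involves only $\mathbf t_1,\dots,\mathbf t_i$, and the first $T$ queries have $t_T=0$. Again treating the output as a query, at least $T=\Omega(\epsilon^{-2})$ calls are needed. ∎
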